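# Bandit Online Linear Optimization with a Constant Rate of Lies

Claude

*Autonomous unpublished manuscript*

## Abstract

One query to the upcoming cost vector per step reduces the regret of bandit online linear optimization on the ball to $O(\log T)$. The known guarantees fall back to $\sqrt T$ or worse when a constant fraction of the responses is wrong. We ask what happens when the adversary cannot choose its opportunities: each response is handed to it independently with probability $\rho$. We show that regret $O(\log T)$ is achievable on every domain if $\rho<1-1/\sqrt2$, while for every $\rho>1-1/\sqrt2$ some simplex forces regret $\Omega(\sqrt T)$. If the algorithm learns after each play whether the response was correct, the threshold moves to exactly $1/3$, still short of the full-information value $1/2$. The Euclidean ball has an additional regime: for $0.42\le\rho<1/2$, its minimax regret is $\tilde\Theta(T^{1/3})$.

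## 1. Introduction

In bandit online linear optimization (OLO), an algorithm repeatedly picks a point of a convex set and observes only its inner product with a hidden cost vector. Bhaskara, Cutkosky, Kumar and Purohit (2023a) showed that passive hints cannot beat the $\tilde O(\sqrt T)$ regret of this game on the unit ball. In contrast, one linear query before each play gives regret $O(d^{3/2}\log T)$. With $B$ bad responses their bound grows linearly in $B$. It improves to $\tilde O(d^{3/2}+d^{5/4}\sqrt B)$ with *response feedback*, a bit that says after the play whether the response was good.

For an oracle that is wrong one time in ten, these bounds offer nothing over ignoring it. Indeed, no bound in terms of $B$ alone can beat $\sqrt B$, because the adversary can put a hard instance in the steps where it lies and zero costs elsewhere (Bhaskara et al., 2023b). That argument needs control over when the oracle is unreliable. Suppose instead that each response is handed to the adversary independently with probability $\rho$, and that it may then say anything, including the truth. How large can $\rho$ be before logarithmic regret is lost?

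We find the threshold exactly, and it depends on the feedback.

| Feedback after the play | $O(\log T)$ on every domain | $\Omega(\sqrt T)$ on some domain |
|---|---|---|
| Loss | $\rho<1-1/\sqrt2\approx0.293$ | $\rho>1-1/\sqrt2$ |
| Loss and response feedback | $\rho<1/3$ | $\rho>1/3$ |
| Entire cost vector | $\rho<1/2$ | $\rho\ge1/2$ |

The last row is essentially due to Di Gregorio et al. (2026). The first two rows are our main result (Sections 3 and 4). In particular, an oracle that is exactly right 65% of the time, and whose every lie is exposed immediately after the play, may leave the regret at order $\sqrt T$.

The reason is that a detected lie still removes an observation, and the adversary selects which observations to remove. The resulting bias never averages out. It has to be paid for by the advantage of seeing a response before playing. Per unit of cost difference, the advantage is $1-2\rho$ and the bias costs $\rho/(1-\rho)$. Response feedback lowers the latter to $\rho$. Equating advantage and cost gives the two thresholds, and our lower bounds show that no other use of real-valued queries does better.

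On the ball, regret is logarithmic below the threshold, and curvature softens the failure above it. We give an efficient algorithm with regret $\tilde O(T^{1/3})$ for every $\rho<1/2$ (Section 5). The exponent is optimal for $\rho\ge0.42$, already in the plane (Section 3).

Our focus is the dependence on $T$. For general domains, the constant in our logarithmic bound is exponential in $d\log d$. It is polynomial in $d$ on the simplex, and on every domain when $\rho\le1/(5d)$.

### 1.1. Related work

Apart from Bhaskara et al. (2023a), the closest works study comparisons made before playing. With full information, Bhaskara et al. (2023b) showed that playing the better of two samples pays for the instability of a learning algorithm. Di Gregorio et al. (2026) developed this idea for exponential weights and noisy comparisons, obtaining regret $O(d\log T/(1-2\rho))$ with a comparison in every step. We use their comparison step. Guan (2026) obtains horizon-free regret for multi-armed bandits from exact differences between probed arms. In these results, the observations used for learning are uncorrupted, so the bias that determines our thresholds does not arise.

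Our corruption model is the real-valued analogue of Massart noise (Massart & Nédélec, 2006). Altschuler et al. (2019) and Chen et al. (2021) study randomly timed corruption of rewards in bandits without queries. Worst-case reweighting of selectively missing data is standard in statistics (Aronow & Lee, 2013). We also borrow optimistic estimates from Auer et al. (2002), finite differences from two-point feedback (Agarwal et al., 2010), and the potential and sampling scheme of Bubeck et al. (2012). Hiding a small signal beneath noise shared by all good actions appears in Shamir (2015) and in Theorem 3.1 of Bhaskara et al. (2023a).

## 2. Formulation

The domain is a compact convex set $K$ that spans $\mathbb R^d$. A cost vector $c$ is *admissible* if $|\langle c,x\rangle|\le1$ for all $x\in K$. The unit ball $K=\mathbb B^d$ is the case studied by Bhaskara et al. (2023a).

The adversary fixes admissible costs $c_1,\dots,c_T$ in advance, possibly at random. Step $t$ runs as follows.

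1. The algorithm queries a unit vector $s_t$. (Rescaling a query makes no difference.)
2. A hidden, independent coin lands heads with probability $\rho$. On tails, the response is $q_t=\langle c_t,s_t\rangle$. On heads, the adversary chooses $q_t$, knowing the costs, the past and $s_t$.
3. The algorithm sees $q_t$, plays $x_t\in K$, and incurs the loss $\ell_t=\langle c_t,x_t\rangle$.

A response is *good* if $q_t=\langle c_t,s_t\rangle$. We consider three kinds of feedback after the play.

(i) **Bandit.** The algorithm sees $\ell_t$.

(ii) **Response feedback.** It sees $\ell_t$ and the indicator $g_t$ that $q_t$ was good.

(iii) **Full information.** It sees $c_t$.

The algorithm knows $T\ge2$ and $\rho$. We write $\mathcal R_T(K,\rho)$ for the minimax value of the expected regret
$$\mathbb E\Big[\sum_{t=1}^T\ell_t-\min_{u\in K}\sum_{t=1}^T\langle c_t,u\rangle\Big].$$
It is nondecreasing in $\rho$, since the adversary may decline to lie.

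### 2.1. Notation

Let $\Delta_d$ be the probability simplex in $\mathbb R^d$ and $\mathbf 1$ the all-ones vector. A subscript $1{:}t$ denotes a sum over the first $t$ steps, and $\mathrm{clip}_h$ is projection onto $[-h,h]$.

The squared Hellinger distance is $H^2(P;Q)=1-\int\sqrt{dP\,dQ}$. It is jointly convex and cannot increase under a common map. Moreover, $H$ is a metric and $d_{\rm tv}\le\sqrt2H$. A random vector is *smooth* if it has a compactly supported $C^\infty$ density.

## 3. Limitations of Unreliable Queries

If $\rho\ge1/2$, the adversary can use costs $\pm c$ with uniformly random signs and negate each response with probability $1/2$. Responses are then independent of the costs. The regret is therefore $\Omega(\sqrt T)$ on any domain with more than one point, even with full information. With bandit feedback, failure comes earlier.

**Theorem 3.1.** *Suppose that either (i) the feedback is bandit and $\rho>1-1/\sqrt2$, or (ii) there is response feedback and $\rho>1/3$. Then $\mathcal R_T(\Delta_d,\rho)=\Omega(\sqrt T)$ for some $d$ depending only on $\rho$.*

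**Theorem 3.2.** *With bandit feedback, $\mathcal R_T(\mathbb B^d,\rho)=\Omega(T^{1/3})$ for all $d\ge2$ and $\rho\ge0.42$.*

Both proofs construct several *worlds*, that is, adversaries that act independently and identically in every step. A world is legal if, given the cost and any hidden variables drawn with it, it lies with probability at most $\rho$.

A *move* $m=(s,x(\cdot))$ is a query together with a measurable map from responses to plays. Let $P_w^m$ be the law of one step's observations in world $w$, and define
$$\mathrm{gap}_w(m)=\mathbb E_w\langle c,x(q)\rangle-\min_{u\in K}\langle\mathbb E_wc,u\rangle,\qquad \mathrm{info}(m)=\max_{w,w'}H^2(P^m_w;P^m_{w'}).$$
A gap can be negative, since the play depends on the response. The three lemmas of this section are proved in Appendix A.

**Lemma 3.3.** *Fix $n,k,\gamma,C>0$. Suppose that for every small $\sigma>0$ there are $n$ worlds such that every move satisfies*

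*(a) $\frac1n\sum_w\mathrm{gap}_w(m)\ge\gamma\sigma^k$, and*

*(b) $\mathrm{info}(m)\le C\sigma\,(\mathrm{gap}_w(m)+C\sigma^k)$ for every $w$.*

*Then $\mathcal R_T(K,\rho)=\Omega(T^{1/(k+1)})$.*

The next lemma says that smooth noise hides a small change in the loss, even after an exact response is seen.

**Lemma 3.4.** *Let $a\in\mathbb R$ and $b\in\mathbb R^n$ be independent and smooth. There is a constant $C$, depending only on their laws, with the following properties.*

*(i) $H^2(a+y;a)\le Cy^2$ for every $y\in\mathbb R$.*

*(ii) Let $(\lambda_0,\lambda)$ be a unit vector with $\lambda\ne0$. Then $q=\lambda_0a+\langle\lambda,b\rangle$ has a density $f\le C$, and for every $z\in\mathbb R^n$ and every value $q$ with $f(q)>0$,*
$$f(q)\,H^2\big(a+\langle z,b\rangle\mid q\,;\ a\mid q\big)\le C\|z\|^2/\|\lambda\|^2 .$$

### 3.1. The simplex

By monotonicity we may assume $1/4<\rho\le1/2$. We first build costs for which a real-valued response is worth little more than its sign.

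Fix a large $d$ and a small $\epsilon>0$. Let $\xi$ be smooth with values in $[0,\epsilon/d]^d$. Let $r$ be independent of $\xi$, with density proportional to $r^{-2}$ on $[e^{-L},1]$. Put $\bar r=\mathbb Er$ and
$$U_i=r(e_i+\xi),\qquad i=1,\dots,d.$$
Each $U_i$ is smooth and nonnegative, and $\|U_i\|\le2$. Throughout this section, $\omega$ is an independent sign with $\Pr[\omega=-1]=\rho$.

**Lemma 3.5.** *If $L$ is large enough, then for every unit vector $s$ and every measurable $x:\mathbb R\to\Delta_d$,*
$$(2\rho-\epsilon)\,\bar r\ \le\ \sum_{i=1}^d\mathbb E\big\langle U_i,\,x(\omega\langle U_i,s\rangle)\big\rangle\ \le\ (2-2\rho+2\epsilon)\,\bar r .$$

Fix such an $L$ and put $\pi=1/(10d)$. Let $a\in[-1/2,1/2]$ be smooth, of mean zero, and independent of everything else. For a query $s$, write $\beta=\langle\mathbf 1,s\rangle$.

Our costs have the form $a\mathbf 1\pm\sigma b$, where $b$ is $0$ or one of the $U_i$. They are admissible for small $\sigma$, and all gaps are $O(\sigma)$ in absolute value. To apply Lemma 3.3 with $k=1$, it therefore suffices to prove (a) and $\mathrm{info}(m)=O(\sigma^2)$. Hidden constants never depend on $\sigma$ or on the move.

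*Proof of Theorem 3.1(ii).* The cost is $a\mathbf 1+\sigma b$. Let $a'$ be an independent copy of $a$. In world $w\in\{1,\dots,d\}$, a step has one of the following types.

| Type | Probability | $b$ | Response |
|---|---|---|---|
| $(i,+)$ | $(1-\rho)\pi$ | $U_i$ | good |
| $(i,-)$ | $\rho\pi$ | $U_i$ if $i\ne w$, and $0$ if $i=w$ | $\beta a'-\sigma\langle U_i,s\rangle$ |
| null | $1-d\pi$ | $0$ | good |

When $b$ is drawn as $U_i$, the probability of a lie is $\rho$ or $0$. When $b=0$, it is at most $\rho\pi/(1-d\pi)\le\rho$. So the worlds are legal.

The observations in different worlds differ only through the loss in steps of type $(i,-)$. In such a step, condition on $a'$ and $U_i$. The response is then fixed, the feedback bit is almost surely $0$, and the loss is $a$ plus a shift of size $O(\sigma)$. Lemma 3.4(i) and convexity give $\mathrm{info}(m)=O(\sigma^2)$.

Next, let
$$S=\sum_i\mathbb E\big\langle U_i,\,x(\beta a+\sigma\omega\langle U_i,s\rangle)\big\rangle,$$
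and let $S_w$ be the contribution of the term $i=w$ on the event $\omega=-1$. The expected loss in world $w$ is $\sigma\pi(S-S_w)$, and $\sum_wS_w\le S$. Lemma 3.5, applied conditionally on $a$, gives $S\ge(2\rho-\epsilon)\bar r$. The vertex $e_w$ has expected loss at most $\sigma\pi\bar r(1-\rho+\epsilon)$ in world $w$. Hence the average gap is at least
$$\sigma\pi\bar r\,\big[(1-1/d)(2\rho-\epsilon)-(1-\rho+\epsilon)\big].$$
Since $\rho>1/3$, the bracket is positive for large $d$ and small $\epsilon$. ∎

Without response feedback, the adversary can treat two kinds of queries differently. A query that mostly measures $a$ can be checked against the loss, so the adversary uses its lies only to remove observations. Other queries cannot be checked effectively, and it answers them from a counterfeit cost vector.

*Proof of Theorem 3.1(i).* The cost is $a\mathbf 1-\sigma b$, and we call $\langle b,x\rangle$ the reward. In world $w$, let $b=U_w$ with probability $\pi$, let $b=U_i$ with probability $(1-\rho)\pi$ for each $i\ne w$, and let $b=0$ otherwise. The vertex $e_w$ has expected reward at least $\pi\bar r$. Averaged over the worlds, each $U_i$ occurs with probability $\bar\pi=(1-\rho+\rho/d)\pi$.

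Let $\Lambda$ be a large constant. In each of two cases we show that $\mathrm{info}(m)=O(\sigma^2)$ and that the reward, averaged over the worlds, is at most
$$\bar\pi\bar r\,(2-2\rho+2\epsilon).\tag{1}$$

**Case 1: $|\beta|>\Lambda\sigma$.** The adversary lies only when $b$ is drawn as $U_w$. It then lies with probability $\rho$, returning the impossible value $2d$.

Good steps have the same distribution in all worlds, with each $U_i$ occurring with probability $(1-\rho)\pi$. In the other steps the play is a fixed point, and the loss is $a$ plus an independent shift of size $O(\sigma)$. Thus $\mathrm{info}(m)=O(\sigma^2)$.

Every fixed $x\in\Delta_d$ satisfies $\sum_i\mathbb E\langle U_i,x\rangle\le(1+\epsilon)\bar r$. So lies contribute at most $(\rho/d)\pi(1+\epsilon)\bar r$ to the average reward. In a good step, given $b$, the variable $q/\beta$ is $a$ shifted by at most $2/\Lambda$. Its law is within total variation $O(1/\Lambda)$ of a law that does not depend on $b$. Good steps therefore contribute at most $(1-\rho)\pi(1+\epsilon)\bar r+O(1/\Lambda)$. For large $\Lambda$ the total is at most $\bar\pi\bar r(1+2\epsilon)$, which is at most (1).

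**Case 2: $|\beta|\le\Lambda\sigma$.** The response is $\beta a-\sigma\langle b',s\rangle$, with the true value of $a$. If $b=U_i$, then $b'=\omega U_i$, and we give the step the label $(i,\omega)$. If $b=0$, then $b'$ is either $0$ or a fresh copy of some $\pm U_i$, labeled $(i,\pm)$. The probabilities are chosen so that each of the $2d$ labels has total probability exactly $\pi$. This is legal because
$$2d\pi=\tfrac15\le\tfrac9{10}\rho\le\rho\Pr[b=0].$$

Unlabeled steps look the same in every world. Given the label $(i,\pm)$, the observation $(q,\ell)$ is a mixture of the laws of
$$(q,\ a)\qquad\text{and}\qquad\big(q,\ a\mp\sigma\langle b',x(q)\rangle\big),$$
and only the mixing weights depend on the world. Apply Lemma 3.4(ii) to $(a,b')$, with $(\lambda_0,\lambda)$ proportional to $(\beta,-\sigma s)$ and $z=\mp\sigma x(q)$. Here $\|\lambda\|^2\ge1/(1+\Lambda^2)$. Integrating over the bounded range of the normalized response shows that the two laws have $H^2=O(\sigma^2)$. By convexity, $\mathrm{info}(m)=O(\sigma^2)$.

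Steps with $b=0$ earn no reward. So Lemma 3.5, applied conditionally on $a$, gives (1).

In both cases the average gap is at least
$$\sigma\pi\bar r\,\big[1-(1-\rho+\rho/d)(2-2\rho+2\epsilon)\big].$$
Since $2(1-\rho)^2<1$, the bracket is positive for large $d$ and small $\epsilon$. ∎

### 3.2. The ball

On the ball, the algorithm can avoid the shared noise by playing orthogonally to it, at a constant cost. We make this expensive by putting the signal in rare steps.

*Proof of Theorem 3.2.* It suffices to take $\rho=0.42$ and $d=2$, since against planar costs we may project all queries and plays onto the plane.

Let $a$ and $U$ be independent and smooth, with values in $[0.49,0.51]$ and mean $1/2$. In world $w\in\{+1,-1\}$ the cost is $-(a,b)$. Here $b=wU$ with probability $\sigma$, $b=-wU$ with probability $(1-\rho)\sigma$, and $b=0$ otherwise. Call $ax_1+bx_2$ the reward. For small $\sigma$, the best fixed point has expected reward
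$$\tfrac12\sqrt{1+\rho^2\sigma^2}\ \ge\ \tfrac12+0.044\,\sigma^2.\tag{2}$$

Whatever the query, the adversary sets aside a part of the event $\{b=0\}$ of probability $0.01$, independent of $a$, and responds there uniformly on $[-1,1]$. All responses will lie in this interval, so their density $p$ is at least $0.005$ on its support. The remaining lies depend on the query $s=(s_1,s_2)$ and on a small constant $\epsilon\le1/2$.

To check condition (a), we work in the equal mixture of the two worlds. If the play is measurable with respect to a $\sigma$-field $\mathcal F$, its expected reward is at most
$$\mathbb E\big\|\mathbb E[(a,b)\mid\mathcal F]\big\|\ \le\ \tfrac12+\frac{\mathbb E\big[\mathbb E[b\mid\mathcal F]^2\big]}{0.98}.\tag{3}$$

**Case 1: $|s_2|<\epsilon$.** When $b=wU$, the adversary responds uniformly on $[-1,1]$ with probability $\rho$. It tells no further lies. Good steps then have the same distribution in both worlds.

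Let $f$ be the density of $-s_1a$, which is Lipschitz uniformly over these queries. The contributions of the lies cancel between the two worlds, so
$$p(q)\,\mathbb E[b\mid q]=(1-\rho)\sigma\,\mathbb E\big[U\big(f(q+s_2U)-f(q-s_2U)\big)\big]=O(\epsilon\sigma).$$
By (3), the reward is at most $\frac12+O(\epsilon^2\sigma^2)$. Fix $\epsilon$ so that this is at most $\frac12+0.043\sigma^2$.

**Case 2: $|s_2|\ge\epsilon$.** Outside the set-aside event, the response is $-s_1a-s_2b'$. If $b\neq0$, then $b'=\omega b$. If $b=0$, then $b'$ is $0$ or a fresh copy of $\pm U$, chosen so that $\Pr[b'>0]=\Pr[b'<0]=0.2$. Put $b'=0$ on the set-aside event. Lies on $\{b=0\}$ have total probability at most $0.41$, so the worlds are legal for small $\sigma$.

Let $\mathcal F$ be generated by $a$, $b'$ and the response. Then
$$\mathbb E[b\mid\mathcal F]=\frac{(1-2\rho)(1-\rho/2)\sigma}{0.2}\,b'=0.632\,\sigma b'.$$
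By (3), the reward is at most $\frac12+0.4\,(0.632\cdot0.51\,\sigma)^2/0.98\le\frac12+0.043\sigma^2$.

Together with (2), the two cases prove (a) with $k=2$.

For (b), note that the response density $p$ is the same in both worlds. Let $V=\mathbb E\|x(q)-e_1\|^2$. On the disk, $1-x_1\ge\|x-e_1\|^2/2$. The event $\{b\ne0\}$ contributes $O(\sigma)$ to the response density, and hence at most $O(\sigma)p$. Thus $|\mathbb E_w[bx_2]|=O(\sigma\sqrt V)$, and
$$\mathrm{gap}_w(m)\ \ge\ 0.245V-O(\sigma\sqrt V)\ \ge\ V/5-O(\sigma^2).\tag{4}$$

The two observation laws agree outside mixture components of weight $O(\sigma)$, chosen as follows.

- In Case 1, take the steps with $b\ne0$ and a uniform response.
- In Case 2, for each sign of $b'$, take all steps with $b\ne0$ and add steps with $b=0$ until the weight is $2\sigma$. Within this component the law of $(a,b')$ is fixed. Only the proportions of $b=b'$, $b=-b'$ and $b=0$ depend on the world.

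Compare each possibility with $b=0$, conditionally on the response. If $x_1\ge1/2$, the loss is a known multiple of $a+(x_2/x_1)b$. We then apply part (i) of Lemma 3.4 in Case 1 and part (ii) in Case 2. If $x_1<1/2$, we use $H^2\le1\le4\|x-e_1\|^2$. Convexity and the triangle inequality give
$$\mathrm{info}(m)\le O(\sigma)\int_{-1}^1\|x(q)-e_1\|^2\,dq=O(\sigma V).$$
With (4), this proves (b), and Lemma 3.3 applies. ∎

## 4. Logarithmic Regret below the Thresholds

Define the margin
$$\mu=\begin{cases}1-2\rho-\dfrac{\rho}{1-\rho}=\dfrac{2(1-\rho)^2-1}{1-\rho}&\text{with bandit feedback,}\\[2ex]1-3\rho&\text{with response feedback.}\end{cases}$$
For $\rho<1$, it is positive exactly when $\rho<1-1/\sqrt2$ and $\rho<1/3$, respectively.

**Theorem 4.1.** *If $\mu>0$, then on every domain $K$, Algorithm 1 has expected regret at most*
$$256\,d^2\mu^{-2}\,(56d^2/\mu)^d\log(3T)+3 .$$

### 4.1. Algorithm

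We run exponential weights on a finite set $\mathcal N\subset K$. Choose it so that for each $x\in K$, some $u\in\mathcal N$ satisfies $|\langle c,x-u\rangle|\le1/T$ for all admissible $c$. The usual volume argument gives $|\mathcal N|\le(3T)^d$. We may assume $|\mathcal N|\ge2$. Let $W$ be the span of $\mathcal N-\mathcal N$.

Suppose a number $y$ is observed with an unknown probability $\kappa\in[1-\rho,1]$ and is replaced by $0$ otherwise. We can overestimate it using
$$\psi(y)=\begin{cases}y/(1-\rho)&y\ge0,\\ y&y<0.\end{cases}$$
With $\rho'=\rho/(1-\rho)\le1$, we have
$$\kappa\,\psi(y)\ge y,\qquad \psi(y)+\psi(-y)=\rho'|y|.\tag{5}$$

Since $\psi$ is nonlinear, applying it coordinate by coordinate would inflate the bias by a factor depending on $d$. We use a richer set of directions, constructed in Appendix A.

**Lemma 4.2.** *Let $p$ have full support on $\mathcal N$, let $X,Y\sim p$ be independent, and put $Z=Y-X$. For $\epsilon\in(0,1]$, there is a set $\mathcal V\subset W$ of at most $(7d^2/\epsilon)^d$ unit vectors, and a decomposition of each $z\in\mathcal N-\mathcal N$ as*
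$$z=\sum_{j=0}^dz^j,\qquad z^j=\alpha_j(z)\,v_j(z),\qquad v_j(z)\in\mathcal V,$$
*with $\alpha_j$ odd and $v_j$ even in $z$, such that for every admissible $c$:*

*(i) $\sum_{j\ge0}|\langle c,z^j\rangle|\le2d$;*

*(ii) $\mathbb E\sum_{j\ge1}|\langle c,Z^j\rangle|\le\epsilon\,\mathbb E|\langle c,Z^0\rangle|$.*

Set
$$\gamma=\mu/4,\qquad\epsilon=\mu/8,\qquad M=(7d^2/\epsilon)^d,\qquad G=4dM/\gamma,\qquad\eta=\mu/(16G).$$

**Algorithm 1: Compare or test.** For $t=1,\dots,T$:

1. Let $p_t(u)\propto\exp(\eta\,\hat r_{1:t-1}(u))$ on $\mathcal N$, and let $\bar x_t$ be its mean. Apply Lemma 4.2 to $p_t$.
2. With probability $1-\gamma$, **compare**. Draw $X,Y\sim p_t$ independently, put $Z=Y-X$, and query $v_0(Z)$. Play $X$ if $\alpha_0(Z)q_t>0$, and $Y$ otherwise. Set $\hat r_t=0$.
3. Otherwise, **test**. Draw $v$ uniformly from $\mathcal V$ and obtain a measurement $y$ of $\langle c_t,v\rangle$ as described below. For $u\in\mathcal N$, set
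$$\hat r_t(u)=\frac{|\mathcal V|}{\gamma}\ \mathbb E_{Y\sim p_t}\sum_{j:\,v_j(Y-u)=v}\psi\big(\alpha_j(Y-u)\,y\big).$$

**Measuring with response feedback.** Query $v$, play $\bar x_t$, and set $y=g_tq_t$.

**Measuring with bandit feedback.** Let $h_v$ be the maximum of $|\langle c,v\rangle|$ over admissible $c$. Query the direction of $\bar x_t$ (any direction if $\bar x_t=0$) and put $\tilde q=\|\bar x_t\|q_t$.

The point $\bar x_t$ lies in the relative interior of the convex hull of $\mathcal N$. So we can fix $0<\delta_0\le1/(Th_v)$ with $\bar x_t+\delta_0v\in K$. Let $L=\lceil12GT\rceil$, draw $J$ uniformly from $\{1,\dots,L\}$, and put $\delta=\delta_0L^{-J}$. Play $\bar x_t+\delta v$ and set
$$y_0=\frac{\ell_t-\tilde q}{\delta},\qquad y=\mathrm{clip}_{h_v}(y_0)\cdot\mathbb 1\{|y_0|\le2h_v\}.$$

The adversary does not know the scale $\delta$, so almost every lie is either negligible or conspicuous. This step relies on the exact real-valued observations of the model, since $\delta$ can be extremely small.

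### 4.2. Analysis

Call a measurement *ideal* if, given the past and $v$, it equals $\langle c_t,v\rangle$ with some probability $\kappa_v\ge1-\rho$ and is $0$ otherwise. The measurement with response feedback is ideal. The bandit measurement nearly is.

**Lemma 4.3.** *With bandit feedback, there is an ideal measurement $y^*$ such that $\mathbb E|y-y^*|\le3h_v/L$, conditionally on the past and $v$.*

*Proof.* Let $e=\tilde q-\langle c_t,\bar x_t\rangle$. It is independent of $J$ and vanishes with probability at least $1-\rho$. Also, $y_0=\langle c_t,v\rangle-e/\delta$. The measurement
$$y^*=\langle c_t,v\rangle\cdot\mathbb 1\{|e|/\delta\le h_v/L\}$$
is therefore ideal.

If $|e|/\delta\le h_v/L$, then $|y-y^*|\le h_v/L$. If $|e|/\delta>3h_v$, then $y=y^*=0$. Successive values of $\delta$ differ by a factor $L\ge3$, so at most two values of $J$ fall in neither case. For those, $|y-y^*|\le h_v$. ∎

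Lemma 4.2(i), applied to a cost attaining $h_v$, gives $h_v\sum_{j:v_j(z)=v}|\alpha_j(z)|\le2d$. Since $\psi$ is 2-Lipschitz,
$$\hat r_t(u)\text{ is a }(G/h_v)\text{-Lipschitz function of }y,\qquad|\hat r_t(u)|\le G.\tag{6}$$

The main lemma says that comparisons pay for both the bias and the variance of the estimates. We write $\mathbb E_{t-1}$ for expectation given the costs and the past.

**Lemma 4.4.** *Suppose that a test in step $t$ plays $\bar x_t$ and uses the ideal measurement, namely $g_tq_t$ or $y^*$. Then:*

*(i) $\mathbb E_{t-1}\hat r_t(u)\ge\langle c_t,\bar x_t-u\rangle$ for all $u\in\mathcal N$;*

*(ii) $\mathbb E_{t-1}\big[\langle c_t,x_t-\bar x_t\rangle+\sum_up_t(u)\big(\hat r_t(u)+\eta\hat r_t(u)^2\big)\big]\le0$.*

*Proof.* We drop the time index. By the definition of the estimate,
$$\mathbb E\hat r(u)=\mathbb E_Y\sum_j\kappa_{v_j(Y-u)}\,\psi\big(\langle c,(Y-u)^j\rangle\big).\tag{7}$$
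The first part of (5) gives (i).

For (ii), let $D=|\langle c,Z^0\rangle|$ and $A=\mathbb ED$. Average (7) over $u\sim p$. The law of $Z$ is symmetric, $\alpha_j$ is odd and $v_j$ is even. So the second part of (5) and Lemma 4.2(ii) give
$$\mathbb E\sum_up(u)\hat r(u)=\frac{\rho'}2\,\mathbb E\sum_j\kappa_{v_j(Z)}|\langle c,Z^j\rangle|\le\frac12\mathbb E\big[\rho'\kappa_{v_0(Z)}D\big]+\frac{\epsilon A}2.\tag{8}$$
By (6) and $|\psi(y)|\le2|y|$,
$$\eta\,\mathbb E\sum_up(u)\hat r(u)^2\le2\eta G\,\mathbb E\sum_j|\langle c,Z^j\rangle|\le2\eta G(1+\epsilon)A\le\frac{\mu A}4.\tag{9}$$

Let $\tau_v\ge1-\rho$ be the probability of a good response to the query $v$. A comparison plays $(X+Y)/2-\chi Z/2$ for a sign $\chi$. We have $\chi\langle c,Z^0\rangle=D$ when the response is good, and $\chi\langle c,Z^0\rangle\ge-D$ always. Accounting for the pieces $j\ge1$ and for the probability $\gamma$ of a test, we get
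$$\mathbb E\langle c,x-\bar x\rangle\le-\frac12\mathbb E\big[(2\tau_{v_0(Z)}-1)D\big]+\frac{\epsilon A}2+\frac{\gamma A}2.\tag{10}$$

We claim that $2\tau_v-1-\rho'\kappa_v\ge\mu$ for every $v$. With bandit feedback, this follows from $\tau_v\ge1-\rho$ and $\kappa_v\le1$. With response feedback, a test and a comparison in direction $v$ issue the same query, and the adversary sees nothing else from this step before responding. Hence $\kappa_v=\tau_v$, and
$$(2-\rho')\tau_v-1\ge(2-\rho')(1-\rho)-1=1-3\rho .$$

The sum of (8), (9) and (10) is therefore at most $A(-\mu/2+\epsilon+\gamma/2+\mu/4)=0$. ∎

*Proof of Theorem 4.1.* Since $\eta|\hat r_t|\le1$ and $e^y\le1+y+y^2$ on $[-1,1]$, telescoping the logarithm of the total weight gives, for every $u\in\mathcal N$,
$$\hat r_{1:T}(u)\le\frac{\log|\mathcal N|}\eta+\sum_t\sum_{u'}p_t(u')\big(\hat r_t(u')+\eta\hat r_t(u')^2\big).$$
With response feedback, Lemma 4.4 now yields $\mathbb E\sum_t\langle c_t,x_t-u\rangle\le\eta^{-1}\log|\mathcal N|$.

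With bandit feedback, let $\hat r_t^*$ be the estimate computed from $y^*$ and the same $p_t$. Lemma 4.3 and (6) give
$$\mathbb E_{t-1}|\hat r_t(u)-\hat r^*_t(u)|\le\frac{3G}L\le\frac1{4T},\qquad\eta\,|\hat r_t(u)^2-\hat r^*_t(u)^2|\le|\hat r_t(u)-\hat r^*_t(u)|.$$
The displacement $\delta v$ changes the loss by at most $1/T$. So the two inequalities of Lemma 4.4 hold for the actual algorithm with a combined error of at most $2/T$ per step.

Passing from $\mathcal N$ to $K$ costs at most $1$. Substituting the parameters gives the stated bound. ∎

**Remark 4.5.** Three variants follow from the same proof.

*The simplex.* Let $\mathcal N$ be the vertices, let $\mathcal V$ contain one unit vector for each edge direction, and take $z^0=z$. We may then use $M=d^2$. The regret is $O(\mu^{-2}d^3\log d)$, independently of $T$. Thus both sides of each threshold already occur on simplices.

*Small rates.* For $\rho\le1/(5d)$, take $z^0=0$ and $z^i=z_iw_i$ in the basis from the proof of Lemma 4.2, and let comparisons query the direction of $Z$ itself. With $A'=\mathbb E|\langle c,Z\rangle|$, inequality (11) gives $\mathbb E\sum_j|\langle c,Z^j\rangle|\le dA'$. Choose $\gamma=1/4$, $G=16d^2$ and $\eta=1/(320d^3)$. The left sides of (8), (9) and (10) are then at most $A'/8$, $A'/10$ and $-9A'/40$. The regret is $O(d^4\log T)$ on every domain.

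*Full information.* Always compare along $Z$ itself, and use $\hat r_t(u)=\langle c_t,\bar x_t-u\rangle$ and $\eta=(1-2\rho)/4$. The three terms are at most $0$, $2\eta A'$ and $-(1-2\rho)A'/2$. This is the argument of Di Gregorio et al. (2026) in our model, and it gives regret $O(d\log T/(1-2\rho))$.

## 5. Robustness from Curvature

On the ball, we can learn from the losses alone, which the adversary cannot corrupt. Responses are then used only to tilt the play. A tilt of size $\lambda$ costs at most $\lambda^2$ per step, and its gain supports a learning rate proportional to $\lambda$. Balancing $\lambda^2T$ against $1/\lambda$ produces the exponent $1/3$.

Fix $\lambda\in(0,1]$ and let $\eta=(1-2\rho)\lambda/(2d^2)$.

**Algorithm 2: Probe or tilt.** For $t=1,\dots,T$:

1. Put $\theta_t=-\eta\hat c_{1:t-1}$ and $\epsilon_t=1/(1+\|\theta_t\|)$. Choose an orthonormal basis $w_1,\dots,w_d$ with $\theta_t=\|\theta_t\|w_1$.
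2. Query $w_i$ for a uniformly random $i$. Let $\chi=1$ if $q_t\ge0$, and $\chi=-1$ otherwise.
3. With probability $\epsilon_t$, play $x_t=-\chi w_i$ and set $\hat c_t=d\,\ell_tx_t/\epsilon_t$.
4. Otherwise set $\hat c_t=0$. Play $w_1$ if $i=1$, and $\sqrt{1-\lambda^2}\,w_1-\lambda\chi w_i$ if $i>1$.

**Theorem 5.1.** *With bandit feedback, for every $\rho<1/2$,*
$$\mathcal R_T(\mathbb B^d,\rho)\le3\left(\frac{d^2\log(1+T)}{1-2\rho}\right)^{2/3}T^{1/3}.$$
*Consequently, $\mathcal R_T(\mathbb B^d,\rho)=\tilde\Theta(T^{1/3})$ for fixed $d\ge2$ and $0.42\le\rho<1/2$.*

*Proof.* Write $b_i=\langle c_t,w_i\rangle$. In step 3 we have $\hat c_t=d\,b_iw_i/\epsilon_t$ whatever the response, so $\mathbb E_{t-1}\hat c_t=c_t$.

Let $\Phi(\theta)=\|\theta\|-\log(1+\|\theta\|)$. Its gradient at $\theta_t$ is $(1-\epsilon_t)w_1$. Its Hessian has radial eigenvalue $(1+\|\theta\|)^{-2}$ and tangential eigenvalues $(1+\|\theta\|)^{-1}$. In particular, $\Phi$ is convex.

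Since $\eta\|\hat c_t\|\le1/(2\epsilon_t)$, we have $1+\|\theta\|\ge1/(2\epsilon_t)$ along the update. The second-order Taylor remainder is therefore at most $\epsilon_t\eta^2\|\hat c_t\|^2$. When $i=1$, the update stays on a line through the origin, and the remainder is at most $2\epsilon_t^2\eta^2\|\hat c_t\|^2$. Hence
$$\frac{\mathbb E_{t-1}\Phi(\theta_{t+1})-\Phi(\theta_t)}\eta\le-(1-\epsilon_t)b_1+\eta d\Big(2\epsilon_tb_1^2+\sum_{i>1}b_i^2\Big).$$

Given $i$, the expectation of $\chi b_i$ is at least $(1-2\rho)|b_i|$. Using $1-\sqrt{1-\lambda^2}\le\lambda^2$ and $\epsilon_t+(1-\epsilon_t)\lambda\ge\lambda$, we get
$$\mathbb E_{t-1}\ell_t\le(1-\epsilon_t)b_1+\lambda^2-\frac{1-2\rho}d\Big(\epsilon_t|b_1|+\lambda\sum_{i>1}|b_i|\Big).$$

Since $b_i^2\le|b_i|$ and $2\eta d=(1-2\rho)\lambda/d$, the two right sides add up to at most $\lambda^2$. Summing over $t$ and applying Jensen's inequality,
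$$\mathbb E\,\ell_{1:T}\le\lambda^2T-\frac{\Phi(-\eta c_{1:T})}\eta\le\lambda^2T-\|c_{1:T}\|+\frac{\log(1+T)}\eta .$$
The best fixed point has loss $-\|c_{1:T}\|$. Choosing $\lambda^3=d^2\log(1+T)/((1-2\rho)T)$ gives the bound. If this $\lambda$ exceeds $1$, the bound exceeds $2T$ and is trivial. The last assertion follows from Theorem 3.2. ∎

## 6. Conclusions

Logarithmic regret in bandit OLO survives a constant rate of adversarial responses, provided the opportunities to lie arrive at random. Over all domains, the critical rate is $1-1/\sqrt2$, and response feedback raises it to $1/3$.

We have not determined the regret exactly at these rates, or the critical rate of an individual domain. On the ball with bandit feedback and $d\ge2$, our results place the end of the logarithmic regime between $1-1/\sqrt2$ and $0.42$. It also remains open whether Theorem 4.1 holds with a constant polynomial in $d$, or, without response feedback, with observations of limited precision.

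## A. Missing Proofs

*Proof of Lemma 3.3.* We bound the regret averaged over the worlds, so we may assume the algorithm is deterministic. For a small constant $\delta>0$, take $\sigma=(\delta/T)^{1/(k+1)}$ and $A=\sigma^kT=\delta/\sigma$.

Let $m_t$ be the move in step $t$, and let $R_w=\sum_t\mathrm{gap}_w(m_t)$, a function of the transcript. The expected regret in world $w$ is at least $\mathbb E_wR_w$. By (b),
$$R_w\ge\frac A{C\delta}\sum_t\mathrm{info}(m_t)-CA\ge-CA .$$

Put $D=n(C+\gamma)$ and $\tilde R_w=\min(R_w,DA)$. On every transcript, $\frac1n\sum_w\tilde R_w\ge\gamma A$. This follows from (a) if no term is truncated, and from $R_w\ge-CA$ otherwise.

Let $\beta=C\delta(C+D)$, which we may assume is at most $1$. Stop the transcript just before the first move that would take $\sum_t\mathrm{info}(m_t)$ above $\beta$. If this happens, every $\tilde R_w$ equals $DA$. So each $\tilde R_w$ is a function of the stopped transcript.

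The stopped transcripts in any two worlds satisfy $H^2\le\beta$. Indeed, backward induction shows that with unused budget $\beta'$, the affinity $1-H^2$ of the continuations is at least $1-\beta'$. The inductive step, for a move with information $\iota\le\beta'$, is $(1-\iota)(1-\beta'+\iota)\ge1-\beta'$.

Consequently $\mathbb E_w\tilde R_w\ge\mathbb E_1\tilde R_w-(C+D)A\sqrt{2\beta}$. Averaging over $w$ and taking $\delta$ small gives regret at least $\gamma A/2=\Omega(T^{1/(k+1)})$. ∎

*Proof of Lemma 3.4.* A nonnegative function $F$ with bounded Hessian satisfies Glaeser's inequality $\|\nabla F\|^2\le2F\sup\|\nabla^2F\|$, because its quadratic Taylor upper bound is nonnegative. Hence the square root of a smooth density is Lipschitz and compactly supported. This gives (i) for $|y|\le1$, and (i) is trivial for larger $|y|$.

For (ii), let $\phi^2$ be the density of $(a,b)$, and let $\Pi_q$ be the hyperplane on which $\lambda_0a+\langle\lambda,b\rangle=q$. Then $f(q)=\int_{\Pi_q}\phi^2\le C$. Put $\tau=\|z\|/\|\lambda\|$. If $\tau>1/2$, the claim follows from $H^2\le1$.

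Otherwise, let $\nu=(1,-\lambda_0\lambda/\|\lambda\|^2)$. This vector is parallel to $\Pi_q$ and has norm $1/\|\lambda\|$. The linear map
$$S(a,b)=(a,b)+\langle z,b\rangle\,\nu$$
has first coordinate $a+\langle z,b\rangle$ and satisfies $\|S-I\|\le\tau$. It maps $\Pi_q$ onto itself with a constant Jacobian $J\in[1-\tau,1+\tau]$. By data processing, the quantity to be bounded is at most
$$\frac12\int_{\Pi_q}\big(J^{-1/2}\,\phi\circ S^{-1}-\phi\big)^2 .$$
The integrand is $O(\tau^2)$ and vanishes outside a fixed ball. ∎

*Proof of Lemma 3.5.* For $x\in\Delta_d$ we have $rx_i\le\langle U_i,x\rangle\le rx_i+r\epsilon/d$. Put $\zeta_i=\langle e_i+\xi,s\rangle$. It suffices to show that
$$\frac1{\bar r}\sum_i\mathbb E[r\,x_i(\omega r\zeta_i)]\in[2\rho-\epsilon,\ 2-2\rho+\epsilon].$$

Weighting the law of $r$ by $r/\bar r$ gives a variable $r'$ with $\log r'$ uniform on $[-L,0]$. So the left side equals $\sum_i\mathbb E\,x_i(\omega r'\zeta_i)$.

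Replacing $\zeta_i$ by its sign changes the law of the argument by at most $\mathbb E\big|\log|\zeta_i|\big|/L$ in total variation. The variables $\zeta_i$ are bounded and have bounded densities, uniformly over unit vectors $s$. For large $L$, the change is therefore at most $\epsilon/d$.

After this replacement the sum is $\sum_i\big(P_ix_i^++(1-P_i)x_i^-\big)$, where $x^\pm=\mathbb E\,x(\pm r')\in\Delta_d$ and $P_i=\Pr[\omega\zeta_i>0]\in[\rho,1-\rho]$. This lies in $[2\rho,2-2\rho]$. ∎

*Proof of Lemma 4.2.* Only the projection of $c$ onto $W$ matters, so we work in $W$. Consider the norms
$$N_1(c)=\mathbb E|\langle c,Z\rangle|,\qquad N_2(c)=\max_{z\in\mathcal N-\mathcal N}|\langle c,z\rangle|.$$
By John's theorem (John, 1948), there are inner-product norms $Q_k$ with $N_k\le Q_k\le\sqrt d\,N_k$ for $k=1,2$. Choose a basis $(f_i)$ of $W$ that is orthogonal for both $Q_1$ and $Q_2$, scaled so that $N_1(f_i)=1$. Let $(w_i)$ be its dual basis. Since $c=\sum_i\langle c,w_i\rangle f_i$, the Cauchy–Schwarz inequality gives
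$$\sum_i|\langle c,w_i\rangle|\,N_k(f_i)\le\sqrt d\,Q_k(c)\le d\,N_k(c),\qquad k=1,2.\tag{11}$$
Write $z=\sum_iz_iw_i$ with $z_i=\langle f_i,z\rangle$. Then $|z_i|\le N_2(f_i)$ and $\mathbb E|Z_i|=1$.

Let $m=\lceil2d^2/\epsilon\rceil$. Let $\mathcal V$ contain one unit vector from each line spanned by a nonzero vector $\sum_in_iw_i$ with integers $|n_i|\le m$. Then $|\mathcal V|\le(2m+1)^d\le(7d^2/\epsilon)^d$.

For $z\ne0$, round each $z_i$ toward zero to a multiple $z_i'$ of $\max_l|z_l|/m$. Set
$$z^0=\sum_iz_i'w_i,\qquad z^i=(z_i-z_i')\,w_i .$$
All remaining pieces, including those of $z=0$, are zero, and zero pieces are assigned a fixed direction in $\mathcal V$. Every piece is odd in $z$ and is a multiple of a member of $\mathcal V$, as required.

Because we round toward zero, $|z_i'|+|z_i-z_i'|=|z_i|$. So (11) with $k=2$ gives
$$\sum_j|\langle c,z^j\rangle|\le\sum_i|z_i|\,|\langle c,w_i\rangle|\le dN_2(c)\le2d,$$
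which is (i).

For (ii), let $R=\mathbb E\sum_{j\ge1}|\langle c,Z^j\rangle|$. Using $\mathbb E\max_l|Z_l|\le d$ and (11) with $k=1$,
$$R\le\frac dm\sum_i|\langle c,w_i\rangle|\le\frac{d^2}m\,\mathbb E|\langle c,Z\rangle|\le\frac\epsilon2\big(\mathbb E|\langle c,Z^0\rangle|+R\big).$$
Since $\epsilon\le1$, rearranging gives (ii). ∎
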